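# A Short Proof of Saddle-to-Saddle Dynamics in Diagonal Linear Networks under Infinitesimal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Wang, Yang, Bai and Zhang (2026) showed that, from infinitesimal initialization, gradient flow on deep and general two-layer diagonal linear networks visits the iterates of a recursive algorithm and ends at a minimizer of a modified $\ell_1$ norm. We give a short, self-contained proof of their theorem. One differential inequality compares the flow with the whole run of the algorithm, and an energy identity then identifies every saddle. A sign argument bounds all future motion of the predictor by the present residual, which yields both boundedness and the infinite-time limit. The transitions between saddles are never analyzed, and we use neither the Łojasiewicz inequality nor the convergence theory of subgradient flows.

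## 1 Introduction

An overparameterized model can fit its data in many ways, and training selects one of them. Diagonal linear networks are among the few nonlinear parametrizations for which this selection can be computed. Small initialization biases them toward small $\ell_1$ norm (Woodworth et al., 2020). In the standard two-layer model, training reaches its final point through a computable sequence of saddles (Pesme & Flammarion, 2023).

Zhao et al. (2026, Theorem 4.5) extended this description to deep networks with generic initial direction and to a large class of analytic two-layer models. Their proof follows the flow through alternating slow and fast phases. At each saddle it controls the active neurons, determines which neuron escapes next, and shows that the resulting transition converges. It uses six auxiliary lemmas, an induction for each architecture, and two applications of the Łojasiewicz inequality.

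In this paper, we prove the same theorem without following the flow from one phase to the next.

### 1.1 Contributions

**Training Trajectory:** The integrated residual of the flow stays close to that of the algorithm, by a single inequality that holds across all transitions. Together with an energy identity, this identifies the saddles and the times spent at them (Theorem 4.5(i)).

**Implicit Bias:** After any time, the predictor moves by at most a constant times the residual at that time. The constant depends only on the data matrix, so the limits of long training and small initialization can be exchanged directly (Theorem 4.5(ii)).

**Mechanism:** The architecture enters through one statement about a single neuron (Lemma A.3), so one argument covers both model classes. We prove every ingredient from calculus and basic ODE theory, including the properties of the algorithm and the existence of limit trajectories.

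## 2 Related Works

**Diagonal Linear Network:** The change of variables in Section 6.1 is the known mirror flow description (Woodworth et al., 2020; Azulay et al., 2021; Li et al., 2022). Berthier (2023) and Pesme & Flammarion (2023) established saddle-to-saddle limits for two-layer models. The latter proof tracks the transitions through an arc-length reparametrization, and Declèves et al. (2026) adapt it to pretrained initializations. Limit trajectories come from Li et al. (2021, Theorem 5.3), whose result we reprove in the form we need.

**Subgradient Flows:** The closest work in method is Berthier & Pillaud-Vivien (2026). They write the dual dynamics as a subgradient flow and characterize the limiting predictor as a constrained minimizer of the loss. We share both viewpoints. Their Theorem 3.8 rests on Mosco convergence and a theorem of Attouch (see Attouch, 1984). It treats bounded intervals of rescaled time and rescalings of one potential whose conjugate is finite everywhere. The present setting also requires potentials that vary with the initialization, dual maps that blow up, and an infinite-time limit of the parameters. We use only two elementary computations from that theory, the contraction estimate and the energy identity (Brézis, 1973), and apply them directly to the path of the algorithm.

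**Scaled Projections:** Lemma 6.1 is a form of the bound on scaled projections of Stewart (1989) and Todd (1990). Wind et al. (2023) used the associated constant to estimate the final point of diagonal networks with uniform initialization. Berthier (2025) also proves a uniform bound on two-layer trajectories. Here we apply the sign argument to increments of the trajectory between two arbitrary times.

## 3 Preliminary

**Model and Training:** The parameter $\theta=(\theta_i)_{i=1}^n$ has one vector block per neuron and defines the predictor $k(\theta)=(k_i(\theta_i))_{i=1}^n$. Given $X\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, the loss is $\mathcal L(\theta)=\|Xk(\theta)-y\|^2$. We write $\phi(\theta_0,t)$ for the solution of $d\theta/dt=-\nabla\mathcal L(\theta)$ starting at $\theta_0$.

**Deep Diagonal Linear Network:** In this model $\theta_i=(a_{i,1},\dots,a_{i,L})$ and $k_i(\theta_i)=a_{i,1}\cdots a_{i,L}$, with $L\ge3$.

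**Infinitesimal Initialization:** We fix a direction $\theta^*$, start at $s\theta^*$, and let $s\downarrow0$.

**Limit Trajectories:** Let $f$ be smooth with $\nabla f(0)=0$, and let $\psi$ be the flow of $\nabla f$. Suppose the largest eigenvalue $\lambda$ of $\nabla^2f(0)$ is positive and simple. Each of its two unit eigenvectors $v$ defines a *limit trajectory* of $f$, namely the maximal solution of $\dot x=\nabla f(x)$ given by
$$x(t)=\lim_{s\to0}\psi\big(sv,\;t+\lambda^{-1}\log(1/s)\big).$$
Lemma A.2 shows that this limit exists.

**Notation:** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $k_i^\pm=\max(\pm k_i,0)$.

## 4 Main Results

The models, algorithm and hypotheses below are those of Zhao et al. (2026).

**Definition 4.1 (General Two-Layer Diagonal Linear Network).** A model belongs to this class if, for every $i\in[n]$:

- $k_i$ is real analytic, $k_i(0)=0$, and $0$ is its only critical point;
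- the largest and smallest eigenvalues $\lambda_i^+,\lambda_i^-$ of $\nabla^2k_i(0)$ are simple, and $\lambda_i^-<0<\lambda_i^+$;
- $k_i$ is unbounded on each limit trajectory of $k_i$ and of $-k_i$.

**Summary of Main Results:** Each architecture determines positive weights $t_i^\pm$ and a penalty
$$R(k)=\sum_{i=1}^n\big(t_i^+k_i^++t_i^-k_i^-\big).$$
Theorem 4.2 says that Algorithm 1 minimizes $R$ among interpolating predictors. Theorem 4.5, the main theorem, says that gradient flow follows Algorithm 1.

### 4.1 The Algorithm

> **Algorithm 1.** Start with $p=0$, $k^{(0)}=z^{(0)}=0$ and $T_0=0$. While $r^{(p)}:=y-Xk^{(p)}$ is nonzero, do the following.
>
> 1. Put $u=X^\top r^{(p)}$ and $S=\{i:k_i^{(p)}\ne0\}$.
> 2. For $i\notin S$, let $\delta_i=(t_i^+-z_i^{(p)})/u_i$ if $u_i>0$, let $\delta_i=(t_i^-+z_i^{(p)})/|u_i|$ if $u_i<0$, and let $\delta_i=\infty$ if $u_i=0$.
> 3. Choose $j=\arg\min_{i\notin S}\delta_i$. Set $z^{(p+1)}=z^{(p)}+\delta_ju$ and $T_{p+1}=T_p+\delta_j$.
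> 4. Let $k^{(p+1)}$ minimize $\|Xk-y\|$ over all $k$ supported in $S\cup\{j\}$ with $k_ik_i^{(p)}\ge0$ for $i\in S$. Increase $p$ by one.
>
> On exit, put $p_{\max}=p$ and $T_{p_{\max}+1}=\infty$.

**Theorem 4.2 (Convergence and Well-Posedness of Algorithm 1).** *Suppose that:*

- *(C1) the system $Xk=y$ is solvable;*
- *(C2) in every iteration, the minimizing index $j$ is unique;*
- *(C3) in every iteration, $u_i\ne0$ whenever $i\notin S$ and $z_i^{(p)}\in\{-t_i^-,t_i^+\}$.*

*Then the iterates are uniquely defined, $p_{\max}$ is finite, and $k^{(p_{\max})}$ minimizes $R$ subject to $Xk=y$.*

*Proof.* See Appendix A.1. ∎

**Remark 4.3.** Algorithm 1 is a weighted version of the recursions of Burger et al. (2013) and Pesme & Flammarion (2023). Zhao et al. write $s^{(p)}$ for our $z^{(p)}$. We have only added the clock $T_p$.

### 4.2 Dynamics of Diagonal Linear Networks

**Assumption 4.4.** The model is of one of the following two types, and (C1)–(C3) hold for its weights $t_i^\pm$.

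*Deep network.* For every $i$, the smallest of the numbers $(a_{i,l}^*)^2$ is attained only once. We label the layers so that this happens at $l=L$. With
$$\mu_{i,l}^2=(a_{i,l}^*)^2-(a_{i,L}^*)^2,\qquad \sigma_i=\operatorname{sign}\prod_{l<L}a_{i,l}^*,\qquad F_i(b)=\int_{\sigma_ia_{i,L}^*}^{b}\frac{dx}{\prod_{l<L}\sqrt{x^2+\mu_{i,l}^2}},$$
the weights are $t_i^\pm=\pm F_i(\pm\infty)$. The time scale is $h(s)=s^{2-L}$.

*General two-layer network.* For every $i$, the vector $\theta_i^*$ has a nonzero component in each of the eigenspaces of $\lambda_i^+$ and $\lambda_i^-$. The weights are $t_i^\pm=1/|\lambda_i^\pm|$. The time scale is $h(s)=\log(1/s)$.

**Theorem 4.5 (Dynamics of Diagonal Linear Networks).** *Under Assumption 4.4, the following hold.*

*(i) For every $p=0,\dots,p_{\max}$ and every $\tau$ in the nonempty interval $(T_p,T_{p+1})$, the point $\theta^s=\phi(s\theta^*,h(s)\tau/2)$ of the trajectory satisfies*
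$$\lim_{s\to0}k(\theta^s)=k^{(p)}.$$

*(ii) The limit $\theta'=\lim_{s\to0}\lim_{t\to\infty}\phi(s\theta^*,t)$ exists, and $k(\theta')=k^{(p_{\max})}$.*

*Proof.* See Appendix A.2. ∎

**Corollary 4.6 (Implicit Bias).** *Under Assumption 4.4, $k(\theta')$ minimizes $R$ subject to $Xk=y$.*

*Proof.* Combine Theorems 4.2 and 4.5. ∎

**Remark 4.7.** Zhao et al. state the formula for $F_i$ without $\sigma_i$ and normalize to $\sigma_i=1$ inside their proof. We display the sign because it is needed in general. For example, take $X=(1\;\;1)$, $y=1$, $\theta_1^*=(-2,2,1)$ and $\theta_2^*=(2,2,-1)$. By symmetry $k_1=k_2$ along the flow, whereas omitting $\sigma_i$ would predict the limit $(1,0)$.

## 5 Intuition of the Dynamics

Consider the neuron $k_i(a,b)=(a^2-b^2)/2$ started at $(s,s)$. After following $\nabla k_i$ for a signed time $z\log(1/s)$, its output is
$$g^s(z)=\tfrac12\big(s^{2(1-z)}-s^{2(1+z)}\big).$$
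As $s\to0$, the graph of $g^s$ approaches a curve with three pieces: the segment $[-1,1]\times\{0\}$, an upward ray at $z=1$, and a downward ray at $z=-1$. Every neuron in Assumption 4.4 behaves in this way, with corners at $-t_i^-$ and $t_i^+$.

Gradient flow moves each neuron along the smooth graph, and Algorithm 1 moves it along the limiting curve. In both cases $z$ has velocity $X^\top(y-Xk)$. Since the limiting curve is monotone, a discrepancy between the two motions is not amplified, even during a jump. The transitions therefore need no separate treatment.

## 6 Mechanism Behind the Dynamics

### 6.1 Orbit Coordinates

Work under Assumption 4.4 with $0<s<1$. Let $\gamma_i^s$ be the maximal solution, on an open interval around $0$, of
$$\frac{d\gamma_i^s}{dz}=h(s)\nabla k_i(\gamma_i^s),\qquad\gamma_i^s(0)=s\theta_i^*.$$
These curves are the orbits that make up the structural invariant manifold of Zhao et al. Put $g_i^s=k_i\circ\gamma_i^s$. The starting point is not critical, so no point of the curve is. Hence $(g_i^s)'=h(s)\|\nabla k_i(\gamma_i^s)\|^2>0$. We apply $g^s$ and $\gamma^s$ to vectors coordinatewise.

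Let $w(\tau)\in\mathbb R^m$ be the maximal forward solution of
$$\dot w=r,\quad w(0)=0,\qquad\text{where}\quad z=X^\top w,\quad k=g^s(z),\quad r=y-Xk.\tag{1}$$
We suppress the dependence of $w,z,k,r$ on $s$. By the chain rule, $\theta=\gamma^s(z)$ satisfies
$$\dot\theta_i=h(s)(X^\top r)_i\nabla k_i(\theta_i)=-\tfrac12h(s)\nabla_{\theta_i}\mathcal L(\theta).$$
Therefore
$$\gamma^s(z(\tau))=\phi(s\theta^*,h(s)\tau/2).\tag{2}$$
In particular, $\|r\|$ is nonincreasing. With $G^s(z)=\sum_i\int_0^{z_i}g_i^s$, equation (1) also gives the energy identity
$$\|r\|^2=\langle y-Xk,\dot w\rangle=\frac{d}{d\tau}\big(\langle y,w\rangle-G^s(z)\big).\tag{3}$$

### 6.2 The Residual Controls the Remaining Motion

**Lemma 6.1.** *There is a constant $C$, depending only on $X$, such that $\|v\|\le C\|Xv\|$ whenever $v$ has the same sign pattern in $\{-,0,+\}^n$ as some vector in the range of $X^\top$.*

*Proof.* Fix $z=X^\top w$ and consider the closed cone $\{(d_iz_i)_{i=1}^n:d_i\ge0\}$. If a vector $v$ in this cone has $Xv=0$, then $0=\langle w,Xv\rangle=\sum_id_iz_i^2$, so $v=0$. By compactness, $\|Xv\|$ is bounded away from zero on the unit vectors of the cone. The cone depends only on the sign pattern of $z$, so there are finitely many such cones. ∎

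Each $g_i^s$ is strictly increasing. Thus $k(\tau')-k(\tau)$ has the sign pattern of $z(\tau')-z(\tau)$, which lies in the range of $X^\top$. Lemma 6.1 gives
$$\|k(\tau')-k(\tau)\|\le C\|r(\tau')-r(\tau)\|\le2C\|r(\tau)\|\qquad(\tau\le\tau').\tag{4}$$
We use (4) at $\tau=0$ to bound the trajectory, and after the last jump to control its limit.

## 7 Limitations and Discussion

### 7.1 Limitations

Like the original theorem, the result concerns gradient flow in the limit $s\to0$. It gives no rate in $s$ and does not cover positive step sizes.

### 7.2 Discussion

**Role of the Hypotheses:** Conditions (C2) and (C3) are used only in Lemma A.1, which concerns the algorithm alone. The analysis of the flow does not use the fact that neurons activate one at a time. Analyticity is not used either: three continuous derivatives of $k_i$ suffice.

## 8 Conclusion

In orbit coordinates, both architectures reduce to equation (1). Monotonicity and the energy identity show that its solution visits the iterates of Algorithm 1. Inequality (4) extends this description to infinite time and gives the implicit bias.

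## Appendix A Proof of Theorems

### A.1 Proof of Theorem 4.2

Let $B=\prod_i[-t_i^-,t_i^+]$, so that $R(k)=\max_{z\in B}\langle z,k\rangle$. For $z\in B$, define the cone
$$N(z)=\{k:\langle z,k\rangle=R(k)\}.$$
It consists of the vectors with $k_i>0$ only where $z_i=t_i^+$ and $k_i<0$ only where $z_i=-t_i^-$. Let $J(z)$ be the set of indices $i$ for which $z_i$ is an endpoint of its interval.

Let $\bar w$ be the continuous path with $\bar w(0)=0$ and velocity $r^{(p)}$ on $(T_p,T_{p+1})$. Put $\bar z=X^\top\bar w$, so that $\bar z(T_p)=z^{(p)}$.

**Lemma A.1.** *Under (C1)–(C3), Algorithm 1 is well defined and terminates, and $T_p<T_{p+1}$ for all $p\le p_{\max}$. For $\tau\in(T_p,T_{p+1})$, we have $\bar z(\tau)\in B$, and $k^{(p)}$ is the unique minimizer of $\|Xk-y\|$ on $N(\bar z(\tau))$.*

*Proof.* We show that the algorithm preserves the following invariant, which holds at $p=0$:

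> $z^{(p)}\in B$, the columns of $X$ indexed by $J(z^{(p)})$ are independent, and $k^{(p)}$ minimizes $\|Xk-y\|$ on $N(z^{(p)})$.

Independence makes this minimizer unique. If $r^{(p)}=0$, then $\bar z$ is constant after $T_p$, and the claim about $k^{(p)}$ follows.

Suppose $r^{(p)}\ne0$. By (C1), $r^{(p)}$ lies in the range of $X$, so $u\ne0$. Minimality gives $u_i=0$ on $S$, $u_i\le0$ where $z_i^{(p)}=t_i^+$, and $u_i\ge0$ where $z_i^{(p)}=-t_i^-$. By (C3), these inequalities are strict outside $S$. Hence $0<\delta_j<\infty$. For $\tau\in(T_p,T_{p+1})$, the coordinates of $\bar z(\tau)$ in $S$ stay fixed and all others lie strictly inside their intervals. Thus $k^{(p)}\in N(\bar z(\tau))\subseteq N(z^{(p)})$, which proves the claim about $k^{(p)}$.

By (C2), $J(z^{(p+1)})=S\cup\{j\}$. These columns are independent, because $r^{(p)}$ is orthogonal to those in $S$ but not to column $j$. So $k^{(p+1)}$ exists and is unique. Its loss is strictly below that of $k^{(p)}$, since $u_j\ne0$. Convexity of the loss in $k$ then gives
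$$0<\langle u,k^{(p+1)}-k^{(p)}\rangle=u_jk_j^{(p+1)}.$$
Therefore $k^{(p+1)}\in N(z^{(p+1)})$. This cone is contained in the feasible set of line 4, so the invariant holds at $p+1$.

There are finitely many cones $N(z)$ and the loss strictly decreases, so the algorithm terminates. ∎

*Proof of Theorem 4.2.* Only optimality remains. The vector $z=z^{(p_{\max})}$ lies in $B$ and in the range of $X^\top$, and $k^{(p_{\max})}\in N(z)$. Hence every solution of $Xk=y$ satisfies
$$R(k)\ge\langle z,k\rangle=\langle z,k^{(p_{\max})}\rangle=R(k^{(p_{\max})}).\qquad∎$$

### A.2 Proof of Theorem 4.5

The next two lemmas concern a single neuron and do not involve the data. The first is a version of Theorem 5.3 of Li et al. (2021).

**Lemma A.2 (limit trajectories).** *Let $f,\psi,\lambda$ be as in Section 3, and let $\Pi$ be the orthogonal projection onto the eigenspace of $\lambda$. Fix $\xi$ with $\Pi\xi\ne0$, and put*
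$$t_s=\lambda^{-1}\log s,\qquad x_s(t)=\psi(s\xi,t-t_s).$$
*As $s\to0$, the curves $x_s$ converge to a nonzero maximal solution $x$ of $\dot x=\nabla f(x)$, locally uniformly on its domain. Up to a time shift, $x$ is a limit trajectory of $f$. Moreover, there is $t_*$ independent of $s$ such that*
$$\|x_s(t)\|\le2\|\xi\|e^{\lambda t}\qquad(t_s\le t\le t_*).\tag{5}$$
*In particular, $x(t)\to0$ as $t\to-\infty$.*

*Proof.* Let $H=\nabla^2f(0)$ and $A=H-\lambda I$. Then $\|e^{At}\|\le1$ for $t\ge0$, and $e^{At}\to\Pi$ as $t\to\infty$. The function $q_s(t)=e^{-\lambda t}x_s(t)$ solves
$$\dot q=Aq+E(t,q),\qquad q(t_s)=\xi,\qquad E(t,q)=e^{-\lambda t}\nabla f(e^{\lambda t}q)-Hq.$$
By Taylor's theorem, there is $K$ such that $E$ and its derivative in $q$ have norm at most $K\lambda e^{\lambda t}$ for $t\le0$ and $\|q\|\le2\|\xi\|$. Choose $t_*\le0$ with $Ke^{\lambda t_*}<\|\Pi\xi\|$. Variation of constants gives
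$$\|q_s(t)-e^{A(t-t_s)}\xi\|\le Ke^{\lambda t}\qquad(t_s\le t\le t_*),\tag{6}$$
because this bound itself prevents $q_s$ from leaving the ball $\|q\|\le2\|\xi\|$. This proves (5).

For fixed $t\le t_*$, Grönwall's inequality and (6) give
$$\limsup_{s,s'\to0}\|q_s(t_*)-q_{s'}(t_*)\|\le e^K\limsup_{s,s'\to0}\|q_s(t)-q_{s'}(t)\|\le2Ke^Ke^{\lambda t}.$$
Letting $t\to-\infty$ shows that $q_s(t_*)$ converges. Its limit is nonzero by (6) and the choice of $t_*$. Continuous dependence on initial values now gives $x_s\to x$.

The same comparison applies when $q_{s'}$ starts from $\Pi\xi$, so $\xi$ and $\Pi\xi$ give the same limit. Normalizing $\Pi\xi$ to unit length only shifts time. ∎

Write $\zeta_i^s$ for the inverse of the increasing function $g_i^s$.

**Lemma A.3 (one neuron).** *Under Assumption 4.4, the following hold for each $i$ as $s\to0$.*

*(a) For every $c>0$, the values $\zeta_i^s(\pm c)$ are defined for small $s$ and tend to $\pm t_i^\pm$.*

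*(b) If $z_s$ are numbers such that $g_i^s(z_s)$ has a finite limit, then $\gamma_i^s(z_s)$ converges.*

*Proof.* We drop the index $i$.

*Deep network.* Differentiation shows that $\gamma^s(z)=(a_1,\dots,a_L)$ is given on $(-t^-,t^+)$ by
$$b=sF^{-1}(z),\qquad a_L=\sigma b,\qquad a_l=\operatorname{sign}(a_l^*)\sqrt{b^2+s^2\mu_l^2}\quad(l<L).$$
Hence $g^s=b\prod_{l<L}\sqrt{b^2+s^2\mu_l^2}$ takes every real value. Suppose $g^s(z_s)\to c\in\mathbb R$. Then $b$ is bounded, since $|b|^L\le|g^s|$, and so $b\to\operatorname{sign}(c)|c|^{1/L}$. This proves (b). If $c\neq0$, then $z_s=F(b/s)$ tends to $F(+\infty)$ or $F(-\infty)$ according to the sign of $c$. This proves (a).

*General two-layer network.* Apply Lemma A.2 with $f=k$ and $\xi=\theta^*$. Then
$$\gamma^s(z)=x_s\big(h(s)(z-t^+)\big).$$
The function $k\circ x$ is strictly increasing, tends to $0$ at $-\infty$, and is unbounded by Definition 4.1. So its range is $(0,\infty)$. The continuous increasing functions $k\circ x_s$ converge to it pointwise, and therefore attain any given $c>0$ for small $s$.

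Suppose $g^s(z_s)\to c\ge0$, and put $\rho_s=h(s)(z_s-t^+)$.

- If $c>0$, monotonicity forces $\rho_s\to\rho$, where $k(x(\rho))=c$. Hence $z_s\to t^+$ and $\gamma^s(z_s)\to x(\rho)$.
- If $c=0$, monotonicity forces $\rho_s\to-\infty$. For those $s$ with $z_s\ge0$ we have $\rho_s\ge t_s$, so (5) gives $\gamma^s(z_s)\to0$ along them.

Replacing $k$ by $-k$ reverses $z$ and exchanges $t^+$ with $t^-$. This covers $c<0$, as well as $c=0$ along those $s$ with $z_s<0$. ∎

*Proof of Theorem 4.5.* We use the solution of (1).

**Step 1: Uniform estimates.** Since $k(0)=k(s\theta^*)\to0$, inequality (4) gives $\|k(\tau)\|\le M:=2C\|y\|+1$ for small $s$. By Lemma A.3(a), $z_i(\tau)$ therefore stays in the compact interval $I_i^s=[\zeta_i^s(-M),\zeta_i^s(M)]$ inside the domain of $g_i^s$. As $\dot w$ is bounded, the solution exists for all $\tau\ge0$.

Uniformly in $\tau\ge0$, as $s\to0$,
$$\operatorname{dist}(z,B)=o(1),\qquad\langle z,k\rangle=R(k)+o(1),\qquad G^s(z)=o(1).\tag{7}$$
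The first estimate holds because the endpoints of $I_i^s$ tend to $-t_i^-$ and $t_i^+$. For the other two, fix $\eta\in(0,M)$ and cut $I_i^s$ at $\zeta_i^s(\pm\eta)$. On the middle piece $|g_i^s|\le\eta$, so its contributions to $\langle z,k\rangle-R(k)$ and to $G^s$ are $O(\eta)$. The right piece shrinks to $t_i^+$ and has $0<g_i^s\le M$. The left piece shrinks to $-t_i^-$ and has $-M\le g_i^s<0$. Both therefore contribute $o(1)$. Since $\eta$ is arbitrary, (7) follows.

**Step 2: Comparison with the algorithm.** For $\tau\in(T_p,T_{p+1})$, Lemma A.1 gives $\bar z\in B$ and $\langle\bar z,k^{(p)}\rangle=R(k^{(p)})$. Hence
$$\frac12\frac{d}{d\tau}\|w-\bar w\|^2=\langle z-\bar z,\,k^{(p)}-k\rangle\le\big[\langle z,k^{(p)}\rangle-R(k^{(p)})\big]+\big[R(k)-\langle z,k\rangle\big]\le o(1).$$
The last inequality uses the first two estimates in (7) and is uniform in $\tau$ and $p$. Both paths are continuous and start at $0$. Integrating gives $w(\tau)\to\bar w(\tau)$, and thus $z(\tau)\to\bar z(\tau)$, for every $\tau\ge0$.

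**Step 3: The saddles.** Fix $\tau\in(T_p,T_{p+1})$. Since $\|r\|$ is nonincreasing, (3), (7) and Step 2 give
$$\|r(\tau)\|^2\le\frac1{\tau-T_p}\int_{T_p}^\tau\|r\|^2=\frac{\langle y,\,w(\tau)-w(T_p)\rangle+o(1)}{\tau-T_p}\longrightarrow\langle y,r^{(p)}\rangle=\|r^{(p)}\|^2.$$
The last equality holds because $k^{(p)}$ minimizes the loss on a cone, so that $\langle Xk^{(p)},r^{(p)}\rangle=0$.

Let $k'$ be any limit point of the bounded family $k(\tau)$ as $s\to0$. We have just shown that its loss is at most that of $k^{(p)}$. By (7) and Step 2, it also satisfies $\langle\bar z(\tau),k'\rangle=R(k')$, that is, $k'\in N(\bar z(\tau))$. The uniqueness in Lemma A.1 gives $k'=k^{(p)}$. In view of (2), this proves (i).

**Step 4: The final point.** First fix a small $s$. Both $\langle y,w\rangle=\langle k^{(p_{\max})},z\rangle$ and $G^s(z)$ are bounded in $\tau$. By (3), the nonincreasing function $\|r\|^2$ is integrable on $[0,\infty)$, so $r\to0$. By (4), $k(\tau)$ has a limit $k(\infty)\in[-M,M]^n$. Then $z=\zeta^s(k)$ also converges, and (2) gives
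$$\lim_{t\to\infty}\phi(s\theta^*,t)=\gamma^s(z(\infty)).$$

Now fix $\tau>T_{p_{\max}}$ and let $s\to0$. By (4) and part (i),
$$\|k(\infty)-k^{(p_{\max})}\|\le2C\|r(\tau)\|+\|k(\tau)-k^{(p_{\max})}\|\longrightarrow0.$$
Since $k(\infty)=g^s(z(\infty))$, Lemma A.3(b) shows that $\gamma^s(z(\infty))$ converges to some $\theta'$. By continuity, $k(\theta')=k^{(p_{\max})}$. This proves (ii). ∎
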